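\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\def\EE{\mathbb E}
\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\cE{\mathcal E}
\def\cG{\mathcal G}
\def\Max{\textsc{Max}}
\def\Min{\textsc{Min}}
\newcommand{\sg}{\operatorname{sg}}
\newcommand{\conv}{\operatorname{conv}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Convex Programs for Mean Payoff Games\\ Need Pseudo-polynomial Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean payoff games with perfect information, or BWR-games, turn into convex programs under the substitution $y=b^{-x}$ in the potentials $x$. These programs are small, but their bit length grows linearly with the largest reward $U$. We ask whether a better substitution exists. We allow any map of the potentials into $\RR^N$ that is chosen independently of the game, and any convex relaxation of the condition at each position. We show that, for games with $n$ positions and $C\log^{16}(NU)\le n\le U$, the program must be solved to $\Omega(U/\log U)$ bits. Thus the dimension or the precision is $2^{\Omega(n^{1/16})}$ on games of polynomial encoding length. The proof gives a trade-off between rank and bit length for the sign pattern of tropical halfspaces.
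\end{abstract}

\section{Introduction}

A \emph{BWR-game} $\cG$ is played on a digraph $G=(V,E)$ without sinks, with local rewards $r:E\to\ZZ$. The positions are split into three sets $V_W$, $V_B$ and $V_R$. The next arc is selected by \Max\ in $V_W$, by \Min\ in $V_B$, and according to given probabilities $p(v,u)$ in $V_R$. \Min\ pays \Max\ the lower limit of the expected average reward. Every initial position has a value, and both players have optimal pure stationary strategies \cite{Gil57,LL69}. Games with $V_R=\emptyset$ are called \emph{BW-games} \cite{GKK88}.

A \emph{potential} $x\in\RR^V$ changes the rewards to
\[
r_x(v,u)=r(v,u)+x(v)-x(u)
\]
and leaves the values unchanged. Let $M[r_x](v)$ be the maximum, the minimum or the expectation of $r_x$ over the arcs leaving $v$, for $v$ in $V_W$, $V_B$ or $V_R$, respectively. All values are non-negative if and only if $M[r_x]\ge0$ for some $x$ \cite{GKK88,BEGM13}. This system is not convex, because of the maxima.

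Schewe \cite{Sch09} removed the maxima from BW-games by passing to exponentials and replacing each maximum by a sum. Boros, Elbassioni, Gurvich and Makino \cite{BEGM16} observed that the substitution $y(v)=b^{-x(v)}$ also makes the conditions at random positions convex, and they solved the resulting program by the ellipsoid method. The same substitution underlies the non-archimedean linear and semidefinite formulations in \cite{ABGJ14,AGS18}. All these programs involve numbers whose length, when written out, is pseudo-polynomial. Bodirsky, Loho and Skomra \cite{BLS24} generate such numbers by short semidefinite constraints, but the solutions remain long.

The games themselves have recently been solved in polynomial time, by a recursive search due to OpenAI; see the accounts in \cite{ACIT26,Com26}. This does not tell us whether the long numbers are a defect of the exponential function or a necessary cost of convexity. The known lower bounds concern other methods, such as universal graphs \cite{FGO18} and the replacement of rewards by smaller ones \cite{LMS25}.

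\subsection*{Main result}

We ask the following question. \emph{Can another substitution, possibly with many more variables, make the system $M[r_x]\ge0$ convex at polynomial precision?}

Let $n=|V|$ and $X=\{0,\ldots,L\}^V$. A \emph{substitution of dimension $N$} is an arbitrary map $\Phi:X\to[-1,1]^N$. Given a game on $V$, put
\[
P_v=\{x\in X\mid M[r_x](v)\ge0\},\qquad K_v=\conv\Phi(P_v)\qquad(v\in V).
\]
The \emph{convex program} of the game asks for a point in all the sets $K_v$. Any convex constraint that is valid for position $v$ holds on $K_v$, so this is the strongest program that treats the positions one at a time. It is feasible whenever $X$ contains a solution of $M[r_x]\ge0$. For BW-games with $|r|\le U$ and non-negative values, $L=nU$ is enough.

The program is \emph{$\delta$-feasible} if some point is within distance $\delta$ of every $K_v$ in the maximum norm. We call $\Phi$ \emph{$B$-sound} for a class of games, where $B\ge0$, if the program is not $2^{-B}$-feasible for any game of the class whose values are all at most $-1$. Thus $B$ is the logarithm of the ratio between the radius and the tolerance, the quantity for which the ellipsoid method pays. After rescaling, the programs of \cite{Sch09,BEGM16} are relaxations of this form. All logarithms below are binary.

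\begin{theorem}\label{t-main}
There is an absolute constant $C$ with the following property. Suppose that $C\log^{16}(NU)\le n\le U\le L$. If a substitution of dimension $N$ is $B$-sound for the BW-games on $V$ with $|r|\le U$, then
\[
B\ge\frac{U}{C\log U}.
\]
\end{theorem}

For $U=2^{\lfloor cn^{1/16}\rfloor}$, with a small constant $c>0$, the games have encoding length polynomial in $n$, while $\max\{N,B\}=2^{\Omega(n^{1/16})}$. No locality, continuity or computability is required of $\Phi$, and the sets $K_v$ need not have short descriptions. For linear programs, the theorem bounds the length of the coefficients, however many inequalities are used (Corollary~\ref{c-lp}).

The next theorem shows how far the bound can be improved.

\begin{theorem}\label{t-upper}
For $n,L\ge2$ there are substitutions that are $B$-sound for all BWR-games on $V$, with
\begin{itemize}
\item[(i)] $N=n$ and $B=L\log(2n)+3$;
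\item[(ii)] $\log N$ and $B$ both $O(\sqrt n\,\log n\,\log(nL))$.
\end{itemize}
\end{theorem}

Part (i) is the exponential substitution of \cite{Sch09,BEGM16}. For $L=U$, it is therefore optimal up to logarithmic factors throughout the range of Theorem~\ref{t-main}. By part (ii), when $U$ and $L$ are about $2^{cn^{1/16}}$, the dimension needed for polynomial precision is $2^{n^{\Theta(1)}}$.

We derive Theorem~\ref{t-main} from a lower bound on the entries of a low-rank matrix with a prescribed sign pattern (Theorem~\ref{t-matrix}). The two standard tools for such matrices do not give this bound. Sign-rank bounds \cite{For02} fail because the pattern is realized in rank $n$. Margin bounds \cite{BVW07}, which ignore the rank, fail by Theorem~\ref{t-upper}(ii). Exponential bit length is known to be necessary for point configurations and dot product representations \cite{GPS90,KM12}, but there the dimension is fixed. It is also known for the weights of threshold polynomials of bounded degree \cite{Pod09}, but there the features are prescribed.

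One step of our proof is Beigel's doubling argument \cite{Bei94}, in a matrix form close to \cite{BVW07,CM18}. That argument uses fresh coordinates for each doubling, so it yields only polynomially many bits. The new ingredient is a way to repeat it exponentially often on the same coordinates. We measure progress by the optimum of an assignment problem, and we use the small rank to free almost all coordinates before each repetition.

Theorem~\ref{t-upper} is proved in Section~\ref{s-pot}. Section~\ref{s-sep} passes from programs to matrices, Section~\ref{s-est} gives two estimates for such matrices, and Section~\ref{s-lower} combines them.

\section{Potential transformations and substitutions}\label{s-pot}

We use one consequence of the canonical form of BWR-games \cite{BEGM13}: if all values are at most $-1$, then $M[r_z]\le-1$ for some $z\in\RR^V$ (see \cite[Lemma~3]{BEGM16}). Fix such a game and such a $z$, and write $w=z-x$.

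\begin{fact}\label{f-above}
If $x\in P_v$, then $w(u)\ge w(v)+1$ for some $u\in V$.
\end{fact}
\begin{proof}
We have $r_x(v,u)=r_z(v,u)+w(u)-w(v)$. If no such $u$ exists, then $M[r_x](v)<M[r_z](v)+1\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-upper}]
A $\delta$-feasible program has points $y^v\in K_v$, for $v\in V$, at pairwise distance at most $2\delta$.

(i) Let $b=2n$, $\Phi(x)=(b^{-x(v)})_{v\in V}$ and $\delta=b^{-L}/8$. By Fact~\ref{f-above}, the linear inequality
\[
b\cdot b^{z(v)}y(v)\le\sum_ub^{z(u)}y(u)
\]
holds on $\Phi(P_v)$, and hence on $K_v$. All coordinates of the $y^v$ are at least $b^{-L}$, so $y^v(u)\le\frac54y^u(u)$. Substituting $y=y^v$ and summing over $v$ gives $b\le\frac54n$, a contradiction.

(ii) Order the positions by decreasing $w$, breaking ties by a fixed order, and let $\rho_v(x)$ be the number of positions before $v$. Then $\rho_v\ge1$ on $P_v$. Let $T_e$ be the Chebyshev polynomial of degree $e$, and put
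\[
f(s)=T_e\Bigl(1+\frac{2(1-s)}{n-1}\Bigr)-1.
\]
We have $-2\le f\le0$ on $[1,n-1]$, and $2n-1\le f(0)\le6^e$ for some $e=O(\sqrt n\log n)$. Hence $f(\rho_v)\le0$ on $P_v$, while $\sum_vf(\rho_v)\ge1$ on $X$.

Let the coordinates of $\Phi$ be the indicators of all assignments of values to at most $e+1$ potentials, so that $N=(nL)^{O(e)}$. On $\{0,\ldots,n-1\}$, Newton's formula gives $f(s)=\sum_{j\le e}f_j\binom sj$ with $|f_j|\le12^e$. Moreover, $\binom{\rho_v}{j}$ is a sum of at most $n^j$ indicators, each depending on $j+1$ potentials. Therefore $f(\rho_v(x))=c_v^T\Phi(x)$ for vectors $c_v$ with $W:=\sum_v\|c_v\|_1=(nL)^{O(e)}$. For any $u\in V$,
\[
1\le\sum_vc_v^Ty^u\le\sum_vc_v^Ty^v+2\delta W\le2\delta W.
\]
This is impossible for $\delta<1/(2W)$.
\end{proof}

\begin{remark}\label{r-scope}
Auxiliary variables that occur only in the constraints of one position can be projected out, and so are covered by Theorem~\ref{t-main}, even if they depend on the rewards. This includes the variables obtained by splitting a position into a binary tree in the programs of \cite{Sch09,BEGM16}. Shared variables that depend on the game are not covered, and some such restriction is necessary. Indeed, the indicators of the sets $X\setminus P_v$ would give $N=n$ and $B=O(\log n)$, with the whole problem hidden in the description of their convex hull.
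\end{remark}

\section{The separating matrices}\label{s-sep}

Split $V$ into sets $V^+$ and $V^-$ whose sizes differ by at most one, and let $X_0=\{0,\ldots,U-1\}^V$. For $x,z\in X_0$, let $\sg(x,z)$ be the sign of
\[
\max_{v\in V^+}\bigl(z(v)-x(v)\bigr)-\max_{v\in V^-}\bigl(z(v)-x(v)\bigr).
\]
This sign tells on which side of a tropical halfspace boundary with apex $x$ the point $z$ lies. A real matrix $g$ indexed by $X_0\times X_0$ is a \emph{$B$-separator} if
\[
1\le\sg(x,z)\,g(x,z)\le2^B\qquad\text{whenever }\sg(x,z)\ne0.
\]

\begin{lemma}\label{l-sep}
Let $L\ge U$. A substitution of dimension $N$ that is $B$-sound for the BW-games with $|r|\le U$ yields a $(B+1)$-separator of rank at most $N+1$.
\end{lemma}
\begin{proof}
For $z\in X_0$, consider the game in which \Max\ owns every position, all arcs between $V^+$ and $V^-$ are present in both directions, and
\[
r(v,u)=z(u)-z(v)-1.
\]
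Then $|r|\le U$, and all values equal $-1$ because $r_z\equiv-1$. Let $Q^\pm=\{x\in X_0\mid\sg(x,z)=\pm1\}$. With $w=z-x$ we have $r_x(v,u)=w(u)-w(v)-1$. Hence $Q^+\subseteq P_v$ for $v\in V^-$, and $Q^-\subseteq P_v$ for $v\in V^+$.

Put $\delta=2^{-B}$, and suppose that $Q^+$ and $Q^-$ are non-empty. The distance between $\conv\Phi(Q^+)$ and $\conv\Phi(Q^-)$ exceeds $2\delta$, since otherwise the midpoint of a closest pair would make the program $\delta$-feasible. So there are a vector $c_z$ and a number $s_z$, with $\|c_z\|_1\le1$ and $|s_z|\le1$, such that $c_z^T\Phi(x)-s_z$ is at least $\delta$ on $Q^+$ and at most $-\delta$ on $Q^-$. If $Q^+$ or $Q^-$ is empty, the same holds with $c_z=0$ and $s_z=\pm1$. Take $g(x,z)=(c_z^T\Phi(x)-s_z)/\delta$.
\end{proof}

It remains to prove the following.

\begin{theorem}\label{t-matrix}
There is an absolute constant $C_0$ such that, if $C_0\log^{16}(RU)\le n\le U$, then every $B$-separator of rank at most $R$ has $B\ge U/(C_0\log U)$.
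\end{theorem}

From now on we assume this hypothesis, and we set
\begin{gather*}
\lambda=\lceil\log U\rceil,\qquad \Lambda=\lceil\log(RU)\rceil,\qquad d=30\Lambda\lambda,\\
\nu=22d^3,\qquad m=\nu^2/\Lambda^2,\qquad q=2\lfloor U/12\rfloor.
\end{gather*}
These are integers, and $m\nu=O(\Lambda^7\lambda^9)=O(\Lambda^{16})$. For $C_0$ large enough we therefore have
\begin{equation}\label{e-par}
|V^\pm|\ge m\nu+1,\qquad q\ge U/7\ge2d,\qquad q\nu\le U^2\le2^{2\lambda},\qquad\Lambda\ge\lambda\ge2.
\end{equation}

We work in a submatrix of the separator. Take a set $T$ of $\nu$ \emph{tokens}, half of them of sign $+$ and half of sign $-$, and let $\Omega=(\ZZ_m\times\ZZ_q)^T$. For a row $\alpha\in\Omega$, a column $\beta\in\Omega$ and a token $c$, write $\alpha_c=(i_c,a_c)$ and $\beta_c=(j_c,b_c)$. The token $c$ is \emph{active} in the pair $(\alpha,\beta)$ if $i_c=j_c$. In that case its \emph{height} is $[b_c-a_c]$, where $[\,\cdot\,]$ is the residue modulo $q$ in $\{0,\ldots,q-1\}$. For an integer $t\ge0$, let
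\[
\cE_t=\{(\alpha,\beta)\in\Omega^2\mid\text{every active token has height at most }t\}.
\]
Let $\sigma(\alpha,\beta)$ be the sign of the highest active token. We take $\sigma=+1$ if no token is active, or if the greatest height is attained by tokens of both signs.

\begin{claim}\label{c-embed}
There are maps $\alpha\mapsto x^\alpha$ and $\beta\mapsto z^\beta$ from $\Omega$ to $X_0$ such that $\sg(x^\alpha,z^\beta)=\sigma(\alpha,\beta)$ on $\cE_{q/2}$.
\end{claim}
\begin{proof}
Give each token $c$ its own $2m$ positions $(c,i,e)$, for $i\in\ZZ_m$ and $e\in\{0,1\}$, on the side of $V$ given by its sign. Let $\epsilon_c$ be $1$ for a positive token and $0$ for a negative one. Define
\begin{align*}
x^\alpha(c,i,e)&=\begin{cases}2[a_c+eq/2]&\text{if }i=i_c,\\4q&\text{otherwise,}\end{cases}\\
z^\beta(c,i,e)&=\begin{cases}4q+2[b_c+eq/2]+\epsilon_c&\text{if }i=j_c,\\0&\text{otherwise.}\end{cases}
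\end{align*}
At one more position $o\in V^+$ put $x^\alpha(o)=0$ and $z^\beta(o)=2q$. Both vectors vanish at all remaining positions. Every entry is less than $6q\le U$.

Unless $i=i_c=j_c$, the difference $z^\beta-x^\alpha$ at $(c,i,e)$ is less than $2q$, its value at $o$. Suppose that $c$ is active with height $h\le q/2$. Then the difference at $(c,i_c,e)$ is $4q+2h+\epsilon_c$ if $[a_c+eq/2]+h<q$, and is smaller by $2q$ otherwise. The first case occurs for some $e$, because one of the two residues $[a_c+eq/2]$ is less than $q/2$. The claim follows.
\end{proof}

A \emph{$t$-matching} is a permutation $\pi$ of $\Omega$ with $(\alpha,\pi\alpha)\in\cE_t$ for all $\alpha$. The identity is a $t$-matching for every $t\ge0$.

\section{Two estimates for matrices of small rank}\label{s-est}

Expectations are over uniform distributions unless stated otherwise. We need the usual trace bound; compare \cite{Alo09}.

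\begin{fact}\label{f-trace}
Let $H$ be a real square matrix of rank at most $R$, and let $(u_k)$ be an orthonormal basis, possibly complex. Then $\sum_k|u_k^*Hu_k|\le\sqrt R\,\|H\|_F$, where $\|H\|_F$ is the Frobenius norm.
\end{fact}
\begin{proof}
The sum is at most the sum of the singular values, and at most $R$ of these are non-zero.
\end{proof}

The first estimate starts from large entries on a matching, where all tokens may be active. It finds large entries on a set where almost all tokens are inactive and independent. The random table in the proof resembles the random supersets of H\aa stad and Wigderson \cite{HW07}.

\begin{lemma}\label{l-spread}
Let $H$ be a matrix on $\Omega\times\Omega$ of rank at most $R$, with $|H|\le1$ on $\cE_t$. Suppose that $\EE_\alpha|H(\alpha,\pi\alpha)|\ge2^{-\Lambda}$ for a $t$-matching $\pi$. Then there are a set $S\subseteq T$ with $|S|\le10\Lambda$, and values $(\alpha_c,\beta_c)_{c\in S}$ making the tokens of $S$ active with heights at most $t$, such that
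\[
\EE\,|H(\alpha,\beta)|\ge2^{-28\Lambda\lambda}
\]
when the pairs $(\alpha_c,\beta_c)$, $c\notin S$, are independent and uniform subject to $i_c\ne j_c$.
\end{lemma}
\begin{proof}
Let $\gamma=\Lambda/\nu\le1/2$. Choose a table $\theta:T\times\ZZ_m\to\ZZ_q\cup\{*\}$ with independent entries. Each entry is $*$ with probability $1-\gamma$, and is any given element of $\ZZ_q$ with probability $\gamma/q$. Writing $\alpha_c=(i_c,a_c)$ and $(\pi\alpha)_c=(j_c,b_c)$, say that $\alpha$ \emph{fits} $\theta$ if, for every token $c$,
\[
\theta(c,i_c)=a_c,\qquad\text{and}\qquad\theta(c,j_c)=*\ \text{ if }j_c\ne i_c.
\]
Each $\alpha$ fits with probability at least $(\gamma/q)^\nu(1-\gamma)^\nu$.

Call $\alpha$ and $\alpha'$ \emph{compatible} if they fit a common table. We use primes for the coordinates of $\alpha'$ and $\pi\alpha'$, and put $J=J(\alpha,\alpha')=\{c\mid i_c=i'_c\}$. Compatible rows have the following properties.
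\begin{itemize}
\item[(a)] If $c\in J$, then $\alpha_c=\alpha'_c$, since $a_c=\theta(c,i_c)=a'_c$.
\item[(b)] If $c\notin J$, then $c$ is inactive in $(\alpha,\pi\alpha')$. Indeed, either $j'_c=i'_c\ne i_c$, or $\theta(c,j'_c)=*\ne\theta(c,i_c)$.
\item[(c)] The pair $(\alpha,\pi\alpha')$ lies in $\cE_t$. This follows from (a), (b) and $(\alpha',\pi\alpha')\in\cE_t$.
\item[(d)] Both rows fit with probability at most $(\gamma/q)^{2\nu-|J|}$, since $2\nu-|J|$ entries of $\theta$ must take prescribed values in $\ZZ_q$.
\end{itemize}

Let $F$ be the set of rows that fit $\theta$. Fact~\ref{f-trace}, with the standard basis, gives
\[
\Bigl(\sum_{\alpha\in F}|H(\alpha,\pi\alpha)|\Bigr)^2\le R\sum_{\alpha,\alpha'\in F}H(\alpha,\pi\alpha')^2.
\]
Take the expectation over $\theta$, use Jensen's inequality on the left and (c) and (d) on the right, and divide by $R(\gamma/q)^{2\nu}|\Omega|^2$. Since $1-\gamma\ge4^{-\gamma}$ and $R\le2^\Lambda$, we obtain
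\begin{equation}\label{e-second}
\EE_{\alpha,\alpha'}\Bigl[\mathbf 1_{\text{compatible}}\,(q/\gamma)^{|J|}\,|H(\alpha,\pi\alpha')|\Bigr]\ge\frac{(1-\gamma)^{2\nu}\,2^{-2\Lambda}}{R}\ge2^{-7\Lambda}.
\end{equation}

By (a) and (c), the pairs with $|J|=s$ contribute at most
\[
\binom\nu s(mq)^{-s}(q/\gamma)^s\le\frac1{s!}\Bigl(\frac{\nu}{\gamma m}\Bigr)^s=\frac{\Lambda^s}{s!}
\]
to \eqref{e-second}. The sum of these terms over $s>10\Lambda$ is at most $2^{-10\Lambda-1}\exp(2\Lambda)\le2^{-7\Lambda-1}$.

Let $\cE'$ be the set of pairs in $\cE_t$ with at most $10\Lambda$ active tokens. By (b) and (c), the remaining compatible pairs have $(\alpha,\pi\alpha')\in\cE'$. As $\pi$ is a permutation, $(\alpha,\pi\alpha')$ is uniform on $\Omega^2$. Using $q/\gamma\le2^{2\lambda}$ from \eqref{e-par}, we get
\[
\EE_{\alpha,\beta}\bigl[\mathbf 1_{\cE'}\,|H(\alpha,\beta)|\bigr]\ge2^{-7\Lambda-1}(\gamma/q)^{10\Lambda}\ge2^{-28\Lambda\lambda}.
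\]
Partition $\cE'$ according to the set $S$ of active tokens and the values of $\alpha$ and $\beta$ on $S$. The average of $|H|$ on some class is at least $2^{-28\Lambda\lambda}$, as required.
\end{proof}

The second estimate goes in the opposite direction. It is a variant of the arguments in \cite{Bei94,BVW07}, with interpolation nodes as in \cite{Spa08}.

\begin{lemma}\label{l-double}
Let $I$ be the disjoint union of blocks $I_1,\ldots,I_d$, each of size $20d^2$. For $i,j\in\ZZ_m^I$, let $\ell(i,j)$ be the largest $\ell$ such that $i_c=j_c$ for some $c\in I_\ell$, and let $\ell(i,j)=0$ if there is none. Let $A$ be a matrix on $\ZZ_m^I\times\ZZ_m^I$ of rank at most $R$, such that $0\le(-1)^{\ell(i,j)}A(i,j)\le1$ for all $i,j$. Then
\[
\EE\bigl[A(i,j)\bigm|\ell(i,j)=0\bigr]\le14\sqrt R\,2^{-d}.
\]
\end{lemma}
\begin{proof}
For $u\in\ZZ_m^I$ put $a(u)=\EE_jA(j+u,j)$, and expand $a=\sum_\chi\hat a(\chi)\chi$ in the characters of $\ZZ_m^I$. We have $\hat a(\chi)=\EE_{i,j}\overline{\chi(i)}A(i,j)\chi(j)$. Fact~\ref{f-trace}, with the basis of normalized characters, gives $\sum_\chi|\hat a(\chi)|\le\sqrt R$.

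Split each block into $10d^2$ couples of indices. Given a $0/1$ vector $\omega$ indexed by the couples, draw $u$ as follows. In each couple where $\omega$ is $1$, set one of the two coordinates, chosen at random, to zero. Choose every other coordinate uniformly from $\ZZ_m\setminus\{0\}$. All choices are independent. Let $F(\omega)=\EE\,a(u)$. Then $F(0)$ is the average to be bounded. Also $0\le(-1)^\ell F(\omega)\le1$, where $I_\ell$ is the last block on which $\omega$ is non-zero, and $\ell=0$ for $\omega=0$.

The expectation $\EE\chi(u)$ is a product over the couples, and each factor is a function of one coordinate of $\omega$. Put $\tau=-1/(m-1)$. The two values of a factor are $(1,1)$, $(\tau,\frac{1+\tau}2)$ or $(\tau^2,\tau)$, according as $\chi$ depends on none, one or both coordinates of the couple. Since $m\ge3$, a character that depends on exactly $k$ couples gives a polynomial in $\omega$ of degree at most $k$ and of absolute value at most $2^{-k}$. Discarding the characters with $k>d$ and taking the real part, we get a polynomial $P$ of degree at most $d$ such that, for all $0/1$ vectors $\omega$,
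\[
|F(\omega)-P(\omega)|\le\varepsilon:=\sqrt R\,2^{-d}.
\]

Suppose that $F(0)>14\varepsilon$. We show by induction on $\ell=0,\ldots,d$ that some $\omega$ supported on the first $\ell$ blocks has $(-1)^\ell F(\omega)\ge2^\ell F(0)$. For $\ell=d$ this contradicts $|F|\le1$.

The case $\ell=0$ is trivial. Let $\omega$ be such a vector for $\ell-1$. For $0\le s\le10d^2$, let $f(s)$ and $p(s)$ be the averages of $(-1)^{\ell-1}F$ and $(-1)^{\ell-1}P$ over the vectors obtained from $\omega$ by setting $s$ couples of $I_\ell$ to $1$. Then $f(0)\ge14\varepsilon$, $f(s)\le0$ for $s\ge1$, and $|f-p|\le\varepsilon$. A product of $k$ distinct variables of this block has average $\binom sk/\binom{10d^2}k$, so $p$ is a polynomial of degree at most $d$.

Lagrange interpolation gives $p(0)=w_0\,p(1)+\sum_{k=1}^dw_k\,p(10k^2)$, where $w_0>0$, $\sum_{k=0}^dw_k=1$, and, for $k\ge1$,
\[
|w_k|=\frac1{10k^2-1}\prod_{\substack{1\le h\le d\\h\ne k}}\frac{h^2}{|h^2-k^2|}
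=\frac1{10k^2-1}\cdot\frac{2\,(d!)^2}{(d-k)!\,(d+k)!}\le\frac2{9k^2}.
\]
Thus $\sum_{k\ge1}|w_k|<\frac25$ and $w_0<\frac75$. With $\mu=\max_{s\ge1}(-f(s))$, we obtain
\[
f(0)-\varepsilon\le\tfrac75\varepsilon+\tfrac25(\mu+\varepsilon).
\]
Hence $\mu\ge\frac52f(0)-7\varepsilon\ge2f(0)$. One of the vectors in the average that attains $\mu$ completes the induction step.
\end{proof}

\section{A pseudo-polynomial lower bound}\label{s-lower}

Let $g$ be a $B$-separator of rank at most $R$, and write $g(\alpha,\beta)$ for $g(x^\alpha,z^\beta)$. By Claim~\ref{c-embed}, we have $1\le\sigma g\le2^B$ on $\cE_{q/2}$. For integers $0\le t\le q/2$ define
\[
\Psi(t)=\max\bigl\{\EE_\alpha\log|g(\alpha,\pi\alpha)|\bigm|\pi\text{ is a $t$-matching}\bigr\}.
\]
Then $0\le\Psi(t)\le B$. Differences of $\Psi$ do not change when rows and columns are rescaled. As in Forster's method \cite{For02}, we rescale before estimating. Here the scaling comes from the dual of the assignment problem.

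\begin{lemma}\label{l-growth}
If $t\ge0$ and $t+d\le q/2$, then $\Psi(t+d)>\Psi(t)+\Lambda$.
\end{lemma}
\begin{proof}
Suppose not. By linear programming duality for the assignment problem on $\cE_{t+d}$ (see \cite[Chapter~17]{Sch03}), there are functions $\xi,\eta:\Omega\to\RR$ such that
\[
\xi(\alpha)+\eta(\beta)\ge\log|g(\alpha,\beta)|\ \text{ on }\cE_{t+d},\qquad\EE\,\xi+\EE\,\eta=\Psi(t+d).
\]
The matrix $H(\alpha,\beta)=2^{-\xi(\alpha)-\eta(\beta)}g(\alpha,\beta)$ has rank at most $R$, and $0<\sigma H\le1$ on $\cE_{t+d}$. A $t$-matching $\pi$ that attains $\Psi(t)$ satisfies
\[
\EE_\alpha\log|H(\alpha,\pi\alpha)|=\Psi(t)-\Psi(t+d)\ge-\Lambda.
\]
By Jensen's inequality, $\EE_\alpha|H(\alpha,\pi\alpha)|\ge2^{-\Lambda}$.

Apply Lemma~\ref{l-spread}, and fix the tokens of the resulting set $S$ at their values. When all other tokens are inactive, $\sigma$ has a constant value $\sigma_0$. At least $11d^3-10\Lambda\ge10d^3$ tokens of each sign lie outside $S$, and $d$ is even. We can therefore choose disjoint blocks $I_1,\ldots,I_d\subseteq T\setminus S$, each of size $20d^2$, such that the tokens of $I_\ell$ have sign $(-1)^\ell\sigma_0$. Let $I$ be their union.

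Make the following independent uniform choices: an inactive pair $(\alpha_c,\beta_c)$ for each $c\notin S\cup I$, and a function $\varphi:I\times\ZZ_m\to\ZZ_q$. For $i,j\in\ZZ_m^I$, complete the fixed and chosen values to a row $\alpha(i)$ and a column $\beta(j)$ by setting
\[
\alpha(i)_c=\bigl(i_c,\varphi(c,i_c)\bigr),\qquad\beta(j)_c=\bigl(j_c,\varphi(c,j_c)+t+\ell\bigr)\qquad(c\in I_\ell).
\]
An active token of $I_\ell$ has height $t+\ell$, while the tokens of $S$ have heights at most $t$. So every pair $(\alpha(i),\beta(j))$ lies in $\cE_{t+d}$ and has $\sigma=(-1)^{\ell(i,j)}\sigma_0$. Thus Lemma~\ref{l-double} applies to $A(i,j)=\sigma_0H(\alpha(i),\beta(j))$, for every outcome of the choices.

Now let $(i,j)$ be uniform subject to $\ell(i,j)=0$. Then $i_c\ne j_c$ for all $c\in I$, so the values $\varphi(c,i_c)$ and $\varphi(c,j_c)$ are independent and uniform. Averaged over the choices, $(\alpha(i),\beta(j))$ therefore has exactly the distribution in the conclusion of Lemma~\ref{l-spread}. The two lemmas give
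\[
2^{-28\Lambda\lambda}\le14\sqrt R\,2^{-d}<2^{4+\Lambda/2-30\Lambda\lambda},
\]
which is false for $\Lambda\ge\lambda\ge2$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{t-matrix} and~\ref{t-main}]
Apply Lemma~\ref{l-growth} for $t=0,d,2d,\ldots$. By \eqref{e-par},
\[
B\ge\Lambda\Bigl\lfloor\frac q{2d}\Bigr\rfloor\ge\frac{\Lambda q}{4d}=\frac q{120\lambda}\ge\frac U{840\lambda}.
\]
This proves Theorem~\ref{t-matrix}.

Under the hypothesis of Theorem~\ref{t-main}, with $C$ large in terms of $C_0$, Theorem~\ref{t-matrix} applies with $R=N+1$ to the separator of Lemma~\ref{l-sep}. It gives $B+1\ge U/(C_0\log U)$. The hypothesis also implies $U/\log U\ge C\ge2C_0$, and so $B\ge U/(2C_0\log U)$.
\end{proof}

\begin{corollary}\label{c-lp}
Let $n,N,U,L$ be as in Theorem~\ref{t-main}, let $\tau\ge1$, and let $\Phi:X\to[-2^\tau,2^\tau]^N$. Suppose that, in every BW-game on $V$ with $|r|\le U$, each position $v$ is given finitely many linear inequalities valid on $\Phi(P_v)$, with integer data of absolute value at most $2^\tau$. If these inequalities have no common solution whenever all values are at most $-1$, then $N(\tau+\log N)=\Omega(U/\log U)$.
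\end{corollary}
\begin{proof}
Consider such an infeasible system, and the linear program that minimizes the largest violation. By Cramer's rule for a basic optimal dual solution, its positive optimum is at least $1/\bigl((N+1)!\,2^{\tau(N+1)}\bigr)$. If the convex program for $2^{-\tau}\Phi$ is $\delta$-feasible, then some point violates every inequality by at most $N2^{2\tau}\delta$. Hence $2^{-\tau}\Phi$ is $B$-sound with $B=O(N(\tau+\log N))$, and Theorem~\ref{t-main} applies.
\end{proof}

\begin{remark}
Theorem~\ref{t-matrix} also has a consequence for threshold circuits. Let $U=2^{\lfloor cn^{1/16}\rfloor}$ for a small constant $c>0$, and consider the Boolean function ``$\sg(x,z)=1$'' of the binary digits of $x$ and $z$. It is a max-plus threshold function of the kind studied by Hansen and Podolskii \cite{HP15}. Its sign-rank is at most $n$, as is shown by
\[
\sum_{v\in V^+}b^{z(v)-x(v)}-\sqrt b\sum_{v\in V^-}b^{z(v)-x(v)},\qquad b=4n^2.
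\]
Nevertheless, a weighted threshold of majority gates needs $s=2^{\Omega(n^{1/16})}$ wires to compute it. Indeed, the matrix of each majority gate has rank at most $s+1$, and the top gate can be given integer weights of absolute value $2^{O(s\log s)}$, with no ties \cite{Mur71}. This is an $O(s\log s)$-separator of rank $O(s^2)$. So either $s>U$, or Theorem~\ref{t-matrix} gives $s\log s=\Omega(U/\log U)$.
\end{remark}

\begin{remark}
Exchanging the players gives the same lower bound for the second program of \cite{BEGM16}, which relaxes $M[r_x]\le0$. We have not optimized the exponent $1/16$. Our games have large out-degrees and no random positions. In particular, we do not settle whether the dependence of the bit length in \cite{BEGM16} on the transition probabilities is also necessary.
\end{remark}

\end{document}
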